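\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A Short Proof of a Corrected Stability Theorem for the Newton-Raphson Controller on a Class of Differentially Flat Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton-Raphson Controller regulates a plant by steering a prediction of its output to zero. Niu, Wardi and Abdallah state that, for a class of differentially flat plants, the closed loop is locally stable whenever the corresponding linear flat loop is stable. As printed, this theorem is false. Its proof uses an unstated condition, namely that the input transformation has zero derivative with respect to the state at the origin, and a scalar example shows that the condition cannot be dropped. Under this condition we prove all conclusions of the theorem, with exponential convergence, from one integral inequality and one matrix identity. Without it, the same argument gives a necessary and sufficient test for local exponential stability in this class of plants. It also gives local exponential stability at all large controller speeds, provided that the flat system is asymptotically stable at infinite speed.
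\end{abstract}

\section{Introduction}
Output regulation asks for an input that brings the output of a plant to zero. For nonlinear plants, one would like a control law that is cheap to evaluate and whose stability can be decided by a linear test.

The Newton-Raphson Controller of Wardi et al.\ \cite{wardi} meets the first requirement. It predicts the output and drives the prediction to its target by a continuous Newton flow, accelerated by a factor $\alpha$. A stability criterion for linear plants is given in \cite{wardi}.

Differential flatness \cite{fliess} offers a way to meet the second. Niu, Wardi and Abdallah \cite{niu} compute the prediction from the linear flat system and run the Newton flow on the original input. Their main theorem \cite[Prop.~1]{niu} asserts that local stability passes from the flat loop to the plant, on a ball whose estimated radius is at most proportional to $\alpha$. Their proof, the only one we know of, perturbs a quadratic Lyapunov function and then estimates eigenvalues of the matrices in the Lyapunov equation. Ali Sabry and Notomista \cite{sabry} later studied the Newton flow run on the flat input. That controller has an additional term, so their results do not in general apply to the loop of \cite{niu}.

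Our analysis has two parts. The first concerns a fixed $\alpha$. The theorem of \cite{niu} cannot be proved as printed, since a scalar linear plant violates it. We add the one hypothesis that its proof uses without stating, that the state derivative of the input transformation vanishes at the origin, and give a short proof of the full conclusion (Proposition 1). We then find the exact test for local exponential stability when this hypothesis is dropped (Proposition 2). The second part concerns large $\alpha$, where the hypothesis is not needed if the flat system is asymptotically stable at $\alpha=\infty$ (Proposition 3).

The passage to flat coordinates is taken from \cite{niu}. The estimate that replaces the Lyapunov function is classical: it is the variation-of-constants method associated with Perron \cite[Ch.~13]{coddington}, arranged as a small-gain argument \cite{zames}. We carry it out in full and quote no nonlinear stability theorem.

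\section{Output Regulation via Newton-Raphson method}
Consider the plant
\begin{equation}
\label{eqn_plant}
\dot{x}=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\mathbb{R}^N$, $u,y\in\mathbb{R}^M$ and $f(0,0)=0$. Let $g(x,u)$ be a prediction of the output $T>0$ time units ahead. For a speedup factor $\alpha>0$ and the zero reference, the \textit{Dynamical Newton-Raphson Controller} \cite{wardi,niu} is
\begin{equation}
\label{eqn_dnrc}
\dot{u}=-\alpha\Big(\frac{\partial g}{\partial u}(x,u)\Big)^{-1}g(x,u).
\end{equation}
The state of the closed loop is $\zeta:=(x,u)$. Norms are Euclidean or induced, and the subscripts $x$ and $u$ denote partial derivatives.

\textbf{Definition 1}: The closed loop is \textit{exponentially stable over} a neighborhood $\mathcal{N}$ of $\zeta=0$ if there are $k,\lambda>0$ such that every trajectory starting in $\mathcal{N}$ exists for all $t\geq0$ and satisfies $\Vert\zeta(t)\Vert\leq ke^{-\lambda t}\Vert\zeta(0)\Vert$. It is \textit{locally exponentially stable} if such an $\mathcal{N}$ exists.

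For the plants below, this implies asymptotic stability of the origin and $y(t)\to0$ for all initial states in $\mathcal{N}$.

\section{Stability analysis for a fixed speedup factor}
We consider the following class of flat systems.

\textbf{Assumption 1}: On an open neighborhood $\Omega$ of $\zeta=0$ there is a change of variables
\begin{equation*}
\hat{z}:=(z,v)=\Psi(\zeta):=(\Phi(x),\Gamma(x,u)),\qquad\Psi(0)=0,
\end{equation*}
with $\Psi$ and $\Psi^{-1}$ continuously differentiable, which turns (\ref{eqn_plant}) into $\dot{z}=Az+Bv$, $y=Cz$.

\textbf{Assumption 2}: The functions $f$ and $\Gamma_x$ are locally Lipschitz on a compact neighborhood $\mathcal{X}\times\mathcal{U}\subset\Omega$ of the origin.

Both are contained in Assumptions 1--4 of \cite{niu}, where we read invertibility in the $C^1$ sense, as the proof there does. The Jacobian of $\Psi$ is block triangular, so $\Phi_x$ and $\Gamma_u$ are nonsingular.

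Throughout, the predictor in (\ref{eqn_dnrc}) is the flat predictor, obtained by holding $v$ constant over the horizon:
\begin{equation*}
g=CRz+CSv,\qquad R:=e^{AT},\quad S:=\int_0^Te^{As}B\,ds.
\end{equation*}
The controller is defined only if $CS$ is nonsingular, which we assume. Put $K:=(CS)^{-1}CR$ and $G:=[K\ \ I]$, so that $g=CSG\hat{z}$. Applying the Newton flow to $v$ instead of $u$ would give $\dot{v}=-\alpha G\hat{z}$. We call the resulting linear system the \textit{flat loop}. Its matrix, and the injection into its last $M$ coordinates, are
\begin{equation*}
\bar{A}:=\begin{bmatrix}A&B\\-\alpha K&-\alpha I\end{bmatrix},\qquad
\bar{B}:=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation*}

It is claimed in \cite[Prop.~1]{niu} that the closed loop is locally asymptotically stable whenever the flat loop is asymptotically stable. This fails.

\textbf{Example 1}: Let $\dot{x}=3x+u$, $y=x$ and $\alpha=T=1$. All four assumptions of \cite{niu} hold with $z=x$ and $v=3x+u$, and the predictor is $g=z+v$. The flat loop has characteristic polynomial $s^2+s+1$, so it is asymptotically stable. However, (\ref{eqn_dnrc}) reads $\dot{u}=-4x-u$, and $(x,u)=\epsilon e^t(1,-2)$ is a closed-loop trajectory for every $\epsilon$.

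The gap is the bound $\Vert\Gamma_x(x,u)\Vert\leq L_1\Vert(x,u)\Vert$ in \cite[Eqn.~(31)]{niu}. For Lipschitz $\Gamma_x$, this bound is equivalent to the following condition.

\textbf{Assumption 3}: $\Gamma_x(0,0)=0$.

With it, the whole theorem holds, and the convergence is exponential.

\textbf{Proposition 1}: Let Assumptions 1--3 hold, and let the flat loop be asymptotically stable for a given $\alpha>0$. Then there are $K_S,K_L>0$, with $K_L$ independent of $\alpha$ and
\begin{equation*}
K_S\leq\alpha K_L,
\end{equation*}
such that the closed loop (\ref{eqn_plant})--(\ref{eqn_dnrc}) is exponentially stable over $\bar{B}_\delta(0)\cap(\mathcal{X}\times\mathcal{U})$ for every $0<\delta<K_S$. Here $\bar{B}_\delta(0)$ is the closed ball of radius $\delta$.

\textbf{Proof}: Since $\partial g/\partial u=CS\Gamma_u$, the controller says that $\Gamma_u\dot{u}=-\alpha G\hat{z}$. By the chain rule,
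\begin{equation}
\label{eqn_loop}
\dot{\hat{z}}=\bar{A}\hat{z}+\bar{B}d,\qquad d:=\Gamma_xf.
\end{equation}
Both factors of $d$ are Lipschitz and vanish at the origin. Hence there are $L,\rho_0>0$, independent of $\alpha$, such that $\Vert d\Vert\leq L\Vert\hat{z}\Vert^2$ on the ball $\Vert\hat{z}\Vert\leq\rho_0$, which lies in $\Psi(\Omega)$, and $\Vert\hat{z}\Vert\leq L\Vert\zeta\Vert$ on $\mathcal{X}\times\mathcal{U}$. As $\bar{A}$ is Hurwitz, the numbers
\begin{equation}
\label{eqn_gains}
c:=\sup_{t\geq0}e^{\lambda t}\Vert e^{\bar{A}t}\Vert,\quad
\mu:=\int_0^\infty e^{\lambda t}\Vert e^{\bar{A}t}\bar{B}\Vert\,dt
\end{equation}
are finite for some $\lambda>0$. With $\rho:=\min\{\rho_0,1/(2\mu L)\}$,
\begin{equation}
\label{eqn_small}
\Vert d\Vert\leq\Vert\hat{z}\Vert/(2\mu)\quad\text{whenever }\Vert\hat{z}\Vert\leq\rho.
\end{equation}

Let $2c\Vert\hat{z}(0)\Vert<\rho$. Take any interval $[0,\tau]$ on which $\Vert\hat{z}\Vert\leq\rho$, and let $m$ be the maximum of $e^{\lambda t}\Vert\hat{z}(t)\Vert$ on it. Multiply
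\begin{equation*}
\hat{z}(t)=e^{\bar{A}t}\hat{z}(0)+\int_0^te^{\bar{A}(t-s)}\bar{B}d(s)\,ds
\end{equation*}
by $e^{\lambda t}$ and use $e^{\lambda s}\Vert d(s)\Vert\leq m/(2\mu)$. This gives $m\leq c\Vert\hat{z}(0)\Vert+m/2$, that is,
\begin{equation}
\label{eqn_decay}
\Vert\hat{z}(t)\Vert\leq2c\,e^{-\lambda t}\Vert\hat{z}(0)\Vert<\rho.
\end{equation}
So the trajectory never reaches $\Vert\hat{z}\Vert=\rho$, and it exists and obeys (\ref{eqn_decay}) for all $t\geq0$.

Since $\Psi^{-1}$ is Lipschitz on this ball, stability follows with $K_S:=\rho/(2cL)$. Finally, the last $M$ rows of $\bar{A}$ are $-\alpha G$, so the lower right block of $-\bar{A}\int_0^\infty e^{\bar{A}t}dt=I$ reads
\begin{equation}
\label{eqn_identity}
\alpha G\int_0^\infty e^{\bar{A}t}\bar{B}\,dt=I.
\end{equation}
Thus $1/\mu\leq\alpha\Vert G\Vert$. As $c\geq1$, we get $K_S\leq1/(4\mu L^2)\leq\alpha K_L$ with $K_L:=\Vert G\Vert/(4L^2)$. $\blacksquare$

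The inequality $m\leq c\Vert\hat{z}(0)\Vert+m/2$ replaces the Lyapunov equation and the estimates in \cite[Eqns.~(25), (29)--(33)]{niu}. It also proves that the trajectory stays in the ball where the bounds are valid, which is assumed there. The identity (\ref{eqn_identity}) replaces the eigenvalue argument in \cite[Eqns.~(34)--(40)]{niu}.

The second paragraph of the proof uses nothing about the system beyond (\ref{eqn_small}). It therefore applies to any equation of the form (\ref{eqn_loop}), with any upper bounds $c$ and $\mu$ for the quantities in (\ref{eqn_gains}). This lets us remove Assumptions 2 and 3 by changing the linear part. Define
\begin{equation*}
D:=\Gamma_x(0,0)\Phi_x(0)^{-1},\qquad J:=\bar{A}+\bar{B}D[A\ \ B].
\end{equation*}

\textbf{Proposition 2}: Under Assumption 1, the closed loop (\ref{eqn_plant})--(\ref{eqn_dnrc}) is locally exponentially stable if and only if $J$ is Hurwitz.

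\textbf{Proof}: Eqn.~(\ref{eqn_loop}) needs only Assumption 1. Since $f=\Phi_x^{-1}(Az+Bv)$, it can be written as $\dot{\hat{z}}=J\hat{z}+\bar{B}\tilde{d}$, where, by continuity,
\begin{equation*}
\tilde{d}:=(\Gamma_x\Phi_x^{-1}-D)(Az+Bv)=o(\Vert\hat{z}\Vert).
\end{equation*}
If $J$ is Hurwitz, define $c$ and $\mu$ with $J$ in place of $\bar{A}$. Then $\tilde{d}$ satisfies (\ref{eqn_small}) for small $\rho$, and (\ref{eqn_decay}) follows.

Conversely, suppose that $\Vert\hat{z}(t)\Vert\leq ke^{-\lambda t}\Vert\hat{z}(0)\Vert$ for all small initial states. Fix $t$ and a unit vector $\xi$, and take $\hat{z}(0)=\epsilon\xi$. Variation of constants gives $\hat{z}(t)=\epsilon e^{Jt}\xi+o(\epsilon)$. Letting $\epsilon\to0$ yields $\Vert e^{Jt}\xi\Vert\leq ke^{-\lambda t}$, so $J$ is Hurwitz. $\blacksquare$

This is Lyapunov's indirect method \cite[Ch.~4]{khalil} for the present loop, whose vector field need only be continuous. It explains Assumption 3, which is exactly the case $J=\bar{A}$ when $(A,B)$ is controllable: then $[A\ \ B]$ has full row rank, so $D[A\ \ B]=0$ only if $D=0$.

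\section{Stability analysis for large speedup factors}
The bound $K_S\leq\alpha K_L$ limits an estimate from above. It does not say that a faster controller attracts more states. We now obtain such a statement, again without Assumptions 2 and 3.

An infinitely fast solver enforces $g=0$, which leaves $\dot{z}=Hz$ with $H:=A-BK$. That case is treated in \cite[Prop.~2]{niu} under the condition that $H$ is Hurwitz. For finite $\alpha$ we use the coordinates
\begin{equation*}
\eta:=(z,w),\qquad w:=Kz+v.
\end{equation*}
This is the usual substitution of singular perturbation theory \cite[Ch.~11]{khalil}, which was applied to controllers defined by fast dynamics in \cite{hovakimyan}. Call $\rho>0$ \textit{admissible} if the ball $\Vert\eta\Vert\leq\rho$ lies in the image of $\Omega$, and let $\ell(\rho)$ be the maximum of $\Vert K+\Gamma_x\Phi_x^{-1}\Vert$ on that ball.

\textbf{Proposition 3}: Let Assumption 1 hold and let $H$ be Hurwitz. There are $b,c,\lambda>0$, depending only on $H$ and $B$, with the following property. If $\rho$ is admissible and $\alpha>\lambda+b\,\ell(\rho)$, then every closed-loop trajectory with $2c\Vert\eta(0)\Vert<\rho$ satisfies
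\begin{equation*}
\Vert\eta(t)\Vert\leq2c\,e^{-\lambda t}\Vert\eta(0)\Vert,\qquad t\geq0.
\end{equation*}

\textbf{Proof}: In the new coordinates, (\ref{eqn_loop}) becomes $\dot{\eta}=F\eta+\bar{B}\hat{d}$ with
\begin{equation*}
F:=\begin{bmatrix}H&B\\0&-\alpha I\end{bmatrix},\quad
\hat{d}:=(K+\Gamma_x\Phi_x^{-1})[H\ \ B]\eta.
\end{equation*}
Choose $k,\lambda>0$ with $\Vert e^{Ht}\Vert\leq ke^{-2\lambda t}$, and put $a:=1+k\Vert B\Vert/\lambda$. Solving the triangular system gives
\begin{multline*}
e^{\lambda t}\Vert e^{Ft}\bar{B}\Vert\leq e^{-(\alpha-\lambda)t}\\
+k\Vert B\Vert\int_0^te^{-\lambda(t-s)}e^{-(\alpha-\lambda)s}\,ds.
\end{multline*}
For $\alpha>\lambda$ the right side is at most $a$, and its integral over $t\geq0$ is $a/(\alpha-\lambda)$. The first block column of $e^{Ft}$ has norm $\Vert e^{Ht}\Vert$. So $c:=k+a$ and $\mu:=a/(\alpha-\lambda)$ bound the quantities (\ref{eqn_gains}) for $F$. With $b:=2a\Vert[H\ \ B]\Vert$, the condition on $\alpha$ gives (\ref{eqn_small}) for $\hat{d}$ and $\eta$, and (\ref{eqn_decay}) is the claim. $\blacksquare$

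Under these hypotheses the loop is therefore locally exponentially stable for all large $\alpha$. If $\Psi$ maps onto $\mathbb{R}^{N+M}$, every $\rho$ is admissible, and any compact set of initial states in $\Omega$ is attracted once $\alpha$ is large enough. If moreover $\ell(\rho)=O(\rho)$ as $\rho\to\infty$, the attracted radius in flat coordinates grows at least linearly in $\alpha$.

We also recover \cite[Cor.~1]{niu} without Assumption 3. The threshold for $\alpha$ now depends on the plant.

\textbf{Corollary 1}: Let Assumption 1 hold, and let the flat system consist of chains $y_i^{(p_i)}=v_i$ with $1\leq p_i\leq4$. Then the closed loop is locally exponentially stable for all sufficiently large $\alpha$.

\textbf{Proof}: On a chain of length $p$, the equation $g=0$ reads $\sum_{j=0}^pT^jy^{(j)}/j!=0$. With $\sigma=Ts$, the characteristic polynomials for $p=1,\dots,4$ are multiples of
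\begin{gather*}
\sigma+1,\qquad\sigma^2+2\sigma+2,\qquad\sigma^3+3\sigma^2+6\sigma+6,\\
\sigma^4+4\sigma^3+12\sigma^2+24\sigma+24.
\end{gather*}
All coefficients are positive, and the remaining Routh-Hurwitz conditions are $3\cdot6>6$ and $4\cdot12\cdot24>24^2+4^2\cdot24$. Both hold, so $H$ is Hurwitz and Proposition 3 applies. $\blacksquare$

The limit $p\leq4$ for these polynomials is known; see \cite{niu,sabry} and, in predictive control, \cite{chen}.

\section{Examples}
\subsection{Inverted Pendulum}
The cart-pole model of \cite{niu}, with cart mass $m_c$, tip mass $m_p$, pole length $l$ and gravitational acceleration $g_0$, is
\begin{multline*}
(m_c+m_p\sin^2\theta)l\ddot{\theta}+m_pl\dot{\theta}^2\sin\theta\cos\theta\\
-(m_c+m_p)g_0\sin\theta=u\cos\theta.
\end{multline*}
Assumption 1 holds on $|\theta|<\pi/2$ with $z=x=(\theta,\dot{\theta})$ and $v=\ddot{\theta}$. Here $K=[2/T^2\ \ 2/T]$ and $D=[q\ \ 0]$, where $q=(m_c+m_p)g_0/(m_cl)>0$. Assumption 3 fails, so the proof in \cite{niu} does not cover this plant. Proposition 2 does:
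\begin{equation*}
\det(sI-J)=s^3+\alpha s^2+\Big(\frac{2\alpha}{T}-q\Big)s+\frac{2\alpha}{T^2},
\end{equation*}
and the loop is locally exponentially stable exactly when
\begin{equation*}
\alpha>\frac{1}{T}+\frac{qT}{2}.
\end{equation*}
The flat loop needs only $\alpha>1/T$. The parameters in \cite{niu} give $q=5.886$, so at $T=1$ the two thresholds are $3.943$ and $1$. The value $\alpha=100$ simulated there exceeds the correct threshold for all three horizons used.

\subsection{A Quadratic Plant}
Let $\dot{x}=x^2+u$, $y=x$ and $T=1$, with $z=x$ and $v=x^2+u$. Then $H=-1$ and $\ell(\rho)=1+2\rho$. By Proposition 3, a ball in $(z,v)$ of radius proportional to $\alpha$ is attracted when $\alpha$ is large. On the other hand, the closed loop is
\begin{equation*}
\dot{z}=v,\qquad\dot{v}=z(v-\alpha)+v(z-\alpha),
\end{equation*}
and both variables keep increasing once $z>\alpha$ and $v>\alpha$. No ball of radius greater than $\sqrt{2}\,\alpha$ is attracted, so linear growth is the true order for this plant.

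\section{Conclusions}
Stability of the flat loop alone does not make the Newton-Raphson Controller locally stable. For the class of plants in \cite{niu}, it does when $\Gamma_x(0,0)=0$, and the theorem stated there then follows from the inequality $m\leq c\Vert\hat{z}(0)\Vert+m/2$ and the identity (\ref{eqn_identity}). For the other plants in the class, local exponential stability is decided by the matrix $J$, and it holds for all large speedup factors when $A-BK$ is Hurwitz.

\end{document}
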